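# Weakly Secure Summation with Biased Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly secure summation saves key by letting the inputs of some users mask the inputs of others. We ask how much of this saving survives when the inputs are not exactly uniform, while error and leakage must still be zero. The inputs are independent, and each has i.i.d. symbols drawn from a mixture of a point mass and the uniform law. Over the binary field this covers every nondegenerate symbol law. For arbitrary security and colluding sets in which every biased input is protected, we determine the minimum key entropy per input symbol.

Suppose that any $s\ge1$ of $K$ inputs are protected against any $t$ colluders, where $s+t\le K-2$. The optimal rate is $s+t$ for uniform inputs, but its limit as a common positive bias tends to zero is $s+t+1$. Under any such bias, linear schemes need rate $K-1$. Nonlinear schemes therefore use less key entropy than linear ones by an unbounded factor.

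## 1 Introduction

In secure summation, $K$ users with correlated keys send one message each to a server, which is to learn the sum of their inputs and nothing else. This takes $K-1$ key symbols per input symbol [1]. Li, Zhao and Sun [2] found the optimal key rate when only prescribed sets of inputs are protected against prescribed sets of colluders. For sets of sizes at most $s$ and $t$, the rate is $\min(s+t,K-1)$, so it stops growing with $K$.

The fully secure scheme works for every input law. The schemes of [2] are different: they reveal many linear combinations of the inputs, and each combination is harmless because a uniform input appears in it. The inputs are being used as keys. What are they worth as keys if they are slightly biased?

We answer this question exactly for the inputs described in the abstract. Consider four users with binary inputs, each protected individually, and no collusion. If the bits are fair, the optimal rate is $1$. If each bit is $0$ with probability $(1+\beta)/2$, where $0<\beta<1$, we show that the optimal rate is
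$$2+\log_2\frac{(1+\beta)^2}{1+\beta^2},$$
whereas linear schemes need $3$.

The optimal scheme uses a short linear key almost always. With small probability, the dealer instructs the users to alter a few symbols in a way that depends on their inputs. The law of these instructions is chosen to cancel the leakage of the linear key exactly, even for a server that sees the instructions of the colluders.

## 2 Problem Statement and Definitions

Let $K\ge2$ and $G=\mathbb F_q^L$. Logarithms and entropies are to base $q$. User $k\in[K]$ has an input $W_k\in G$. All $KL$ input symbols are independent, and
$$\Pr(W_k(i)=x)=\beta_k\mathbf 1[x=0]+\frac{1-\beta_k}{q},\qquad 0\le\beta_k<1.\tag{1}$$
User $k$ is *biased* if $\beta_k>0$ and *uniform* otherwise. A known shift moves the point mass to any other symbol. For $V\subseteq[K]$ write $W_V=(W_k)_{k\in V}$ and $\Sigma_V=\sum_{k\in V}W_k$. We omit the subscript when $V=[K]$.

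The source key $Z_\Sigma$ takes finitely many values, has an arbitrary law, and is independent of $W$. User $k$ holds a function $Z_k$ of $Z_\Sigma$ and sends a function $X_k$ of $(W_k,Z_k)$. The scheme may depend on the biases.

As in [2], we are given a family of security sets and a family of colluding sets, both closed under taking subsets. Some security set is nonempty, and colluding sets have size at most $K-2$. For every security set $S$ and colluding set $T$ we require
$$\text{[Correctness]}\qquad H(\Sigma\mid X)=0,\tag{2}$$
$$\text{[Security]}\qquad I(W_S;X\mid \Sigma,W_T,Z_T)=0.\tag{3}$$

The key rate is $H(Z_\Sigma)/L$. Its infimum over all $L$ and all schemes is $R^*$.

The rate in [2] is defined by key length. The converse there bounds entropy and the keys there are uniform, so the two definitions give the same optimum for uniform inputs. Entropy is, up to an additive constant, the expected amount of uniform randomness that the dealer consumes [11]. Theorem 2(b) treats uniform keys of fixed length.

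### 2.1 Auxiliary Definitions

**Definition 1 (User Sets).** Let $P$ be the union of the security sets, let $N=[K]\setminus P$, and let $B$ be the set of biased users. Users in $P$ are *protected*.

**Definition 2 (Triples).** A *triple* is a partition $(S,T,U)$ of $[K]$ in which $S$ is a nonempty security set, $T$ is a possibly empty colluding set, and $U\ne\emptyset$. It is *critical* if $\emptyset\ne U\setminus B\subseteq N$.

It suffices to impose (3) on triples. Indeed, we may replace $S$ by $S\setminus T$. If then $S\cup T=[K]$, one input in $S$ is determined by the others and the conditioning, and may be dropped.

**Definition 3 (Cost of Bias).** For $V\subseteq[K]$ let
$$g(V)=q^{|V|}\Pr\big(W_V(1)=0\mid\Sigma_V(1)=0\big)=q\,\frac{\prod_{k\in V}(1+(q-1)\beta_k)}{1+(q-1)\prod_{k\in V}\beta_k}.\tag{4}$$
Thus $g(\emptyset)=1$, and $g$ is nondecreasing in $V$. Let
$$d(U)=\max_{k\in U\cap B}\log g(U\setminus\{k\}),$$
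with $d(U)=0$ if $U\cap B=\emptyset$.

**Example 1.** Let $K=5$. The nonempty security sets are $\{1\},\{2\}$, the nonempty colluding sets are $\{3\},\{4\},\{5\}$, and $B=\{2\}$. Then $N=\{3,4,5\}$. The triples with $S=\{1\}$ are critical and have $d(U)=1$. Those with $S=\{2\}$ are not critical and have $d(U)=0$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For vectors or tuples of vectors, put $\chi_\xi(w)=\chi(\langle\xi,w\rangle)$. With $\mathrm{wt}$ denoting Hamming weight, (1) gives
$$\mathbb E\,\chi_\tau(W_k)=\beta_k^{\mathrm{wt}(\tau)},\qquad\tau\in G,\tag{5}$$
where $0^0=1$. For a function $h=\sum_\eta\hat h(\eta)\chi_\eta$, put $\|h\|=\sum_\eta|\hat h(\eta)|$.

## 3 Result

**Theorem 1.** *Suppose that the inputs follow (1) and every biased user is protected, i.e., $B\subseteq P$. Then $R^*$ is the optimal value of the following linear program in $(b_j)_{j\in N}\ge0$:*
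$$\begin{aligned}\min\ &\max_{\text{triples }(S,T,U)}\Big(|(S\cup T)\cap P|+d(U)+\sum_{j\in T\cap N}b_j\Big)\\ \text{subject to }&\sum_{j\in U\cap N}b_j\ge1\quad\text{for every critical triple.}\end{aligned}\tag{6}$$
*For every $L\ge2$ there is a scheme with $H(Z_\Sigma)\le R^*L+O(\log L)$ and messages of $L+O(\log L)$ symbols.*

Implied constants throughout depend only on $q$, $K$ and the biases. For $B=\emptyset$, (6) expresses all cases of the theorem of [2] as one program.

For Example 1, we minimize $2+\max(b_3,b_4,b_5)$ subject to all pairwise sums being at least $1$. Hence $R^*=5/2$ for every $\beta_2>0$, while $R^*=1$ for $\beta_2=0$. One biased user can thus raise the rate by more than one symbol and make it fractional.

**Corollary 1.** *Let the security and colluding sets be all sets of size at most $s\ge1$ and at most $t\ge0$, respectively. Suppose that $n=K-s-t-1\ge1$ and that all biases equal $\beta\in(0,1)$. Then*
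$$R^*=s+t+1+\log\frac{(1+(q-1)\beta)^n}{1+(q-1)\beta^n}.$$
*This tends to $s+t+1$ as $\beta\to0$ and to $K-1$ as $\beta\to1$. It is below $K-1$ whenever $n\ge2$.*

*Proof.* Here $N=\emptyset$. A triple contributes $K-1+\log\Pr(W_V(1)=0\mid\Sigma_V(1)=0)$, where $|V|=|U|-1\ge n$. This is nonincreasing in $|V|$, because $\Pr(\Sigma_{V\cup\{k\}}=0)\ge\Pr(\Sigma_V=0)\Pr(W_k=0)$. Take $|V|=n$ in (4). ∎

Two standard kinds of schemes cannot attain these savings. Call a scheme *additive* if $\Sigma=\sum_k\varphi_k(X_k)$ for some fixed functions $\varphi_k$. This includes $X_k=W_k+Z_k$ with zero-sum keys of any law. It also includes every *linear* scheme, in which the messages are fixed linear functions of the inputs and of a uniform source key, because (2) then provides a linear decoder.

**Theorem 2.** *Suppose that the inputs follow (1) and all users are biased. Then $H(Z_\Sigma)\ge(K-1)L$ in each of the following cases.*

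*(a) The scheme is additive. Here one protected user suffices.*

*(b) All users are protected, they have a common transcendental bias, and the probabilities of $Z_\Sigma$ are rational, as for a uniform key of fixed length.*

For $s=1$, $t=0$ and $\beta\to0$, the ratio of the best linear rate to $R^*$ therefore tends to $(K-1)/2$.

## 4 Converse Proof of Theorem 1

### 4.1 The Idea for Example 1

Take $S=\{1\}$ and $T=\{3\}$, and condition on $Z_3$. Since User 2 is protected, the messages $(X_1,X_4,X_5)$ must be independent of the sum. Since User 1 is protected, they are then independent of $(W_1,\,W_2+W_4+W_5)$.

These messages do not involve $W_2$, so $W_2$ acts as independent noise. Biased noise can be inverted at the level of distributions. The messages are therefore independent of $(W_1,\,W_4+W_5)$, and User 2 is useless as a mask. This is why one user is deleted in the definition of $d(U)$.

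### 4.2 General Proof

We begin with the inversion step.

**Lemma 1.** *Let $k\in B$, and let $W_k$ be independent of $(Y,Y',D)$, where $D\in G$. If $Y$ is independent of $(Y',D+W_k)$, then it is independent of $(Y',D)$.*

*Proof.* For fixed $y,y'$, the function $v\mapsto p(y,y',v)-p(y)p(y',v)$ has zero convolution with the law of $W_k$. By (5), the Fourier transform of that law has no zeros. So the function is zero. ∎

Fix a colluding set $T_0$, put $F=[K]\setminus T_0$, and condition on a value of $Z_{T_0}$. The inputs keep their law and remain independent of the keys. Since $W_{T_0}$ is independent of $(W_F,X_F)$, (3) gives
$$I(W_S;X_F\mid\Sigma_F)=0\quad\text{for every security set }S\subseteq F.\tag{7}$$

**Lemma 2.** *Under this conditioning, for every $k\in P\cap F$:*

*(a) $X_{F\setminus\{k\}}$ is independent of $\Sigma_F$;*

*(b) every value of $X_{F\setminus\{k\}}$ has probability at most $q^{-(|F|-1)L}$.*

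*Proof.* (a) The law of $X_{F\setminus\{k\}}$ given $W_k=u$ and $\Sigma_{F\setminus\{k\}}=v$ does not depend on $u$. By (7), it depends only on $u+v$. Every pair $(u,v)$ has positive probability, so this law is constant.

(b) For a fixed key, each encoder is injective, by (2) and the full support of the inputs. Hence, for $l\in J\subseteq F\setminus\{k\}$,
$$\sum_{u\in G}\Pr(X_J=x_J\mid W_l=u)\le\Pr(X_{J\setminus\{l\}}=x_{J\setminus\{l\}}).$$
The left side equals $q^L\Pr(X_J=x_J)$. For $l\in N$ this holds because $W_l$ is uniform. For $l\in P$ it holds because (a) and (7) make $X_J$ independent of $W_l$. Induction on $|J|$ proves (b). ∎

**Lemma 3.** *For every triple, with $Q=(S\cup T)\cap P$,*
$$H(Z_\Sigma\mid Z_{T\cap N})\ge(|Q|+d(U))L.$$

*Proof.* Take $T_0=T\cap N$, so that $F=Q\cup U$. List the singletons of $T\cap P$, followed by $S$, as $S_1,S_2,\dots$. Each $T_i=T_0\cup S_1\cup\dots\cup S_{i-1}$ is a subset of $T$. By (3) and the independence of keys and inputs,
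$$I(W_{S_i};X\mid\Sigma,W_{T_i},Z_{T_0})\le I(W_{S_i};X,Z_{T_i}\mid\Sigma,W_{T_i},Z_{T_0})=0.$$
Sum over $i$ and condition on a value of $Z_{T_0}$ to get $I(W_Q;X_F\mid\Sigma_F)=0$. By Lemma 2(a), $X_{F\setminus\{k\}}$ is independent of $(W_Q,\Sigma_U)$ for every $k\in P\cap F$.

If $U\cap B=\emptyset$, take any $k\in S$ and put $V=U$. Otherwise take $k\in U\cap B$ attaining $d(U)$, put $V=U\setminus\{k\}$, and apply Lemma 1. In both cases $X_{F\setminus\{k\}}$ is independent of $(W_Q,\Sigma_V)$, and $F\setminus\{k\}\subseteq Q\cup V$.

Let $z$ be a value of $Z_\Sigma$, and let $x$ be the messages that the users in $F\setminus\{k\}$ send on zero inputs under $z$. Lemma 2(b) gives
$$q^{-(|F|-1)L}\ge\Pr(X_{F\setminus\{k\}}=x\mid W_Q=0,\Sigma_V=0)\ge\Pr(W_V=0\mid\Sigma_V=0)\Pr(Z_\Sigma=z).$$
In both cases $\Pr(W_V=0\mid\Sigma_V=0)=q^{(d(U)-|U|+1)L}$. So every value of $Z_\Sigma$ has conditional probability at most $q^{-(|Q|+d(U))L}$. ∎

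**Lemma 4.** *For every critical triple, $H(Z_{U\cap N}\mid Z_T)\ge L$.*

*Proof.* Put $J=U\cap N=U\setminus B$. Take $T_0=T$ and any $k\in S$. By (7) and Lemma 2(a), $X_J$ is independent of $\Sigma_U$ given $Z_T$. Remove the users of $U\cap B$ one at a time by Lemma 1. Then $X_J$ is independent of the uniform vector $\Sigma_J$ given $Z_T$. Since $(X_J,Z_J)$ determines $W_J$,
$$L=H(\Sigma_J\mid X_J,Z_T)\le H(Z_J\mid Z_T).\qquad∎$$

We finish with the chain-rule argument of [2]. For $j\in N$ put $b_j=H(Z_j\mid(Z_l)_{l\in N,\,l<j})/L$. For every triple,
$$L\sum_{j\in T\cap N}b_j\le H(Z_{T\cap N}),\qquad L\sum_{j\in U\cap N}b_j\ge H(Z_{U\cap N}\mid Z_{T\cap N}).$$
The second inequality and Lemma 4 show that $b$ is feasible in (6). The first and Lemma 3 show that its objective value is at most $H(Z_\Sigma)/L$.

## 5 Achievability Proof of Theorem 1

Let $b$ be optimal in (6), with value $R$.

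### 5.1 Messages and Decoding

Put $D_k=G$ for $k\in P$. For $j\in N$, let $D_j$ be spanned by $\lceil b_jL\rceil+c_0$ independent uniform vectors of $G$. A list of at least $L+c_0$ such vectors fails to span $G$ with probability at most $q^{-c_0}$. For a large enough constant $c_0$, we can therefore fix these subspaces so that
$$\sum_{k\in U\setminus B}D_k=G\quad\text{for every triple with }U\not\subseteq B.\tag{8}$$
For a noncritical triple this is automatic, since $U\setminus B$ meets $P$.

Let $\Lambda=\{m\in\prod_kD_k:\sum_km_k=0\}$. Fix an $\ell\times L$ matrix $\mathbf H$, with $\ell=O(\log L)$, that is injective on vectors of weight at most $K^2$. A random matrix has this property with positive probability, by a union bound.

The key of User $k$ is $Z_k=(M_k,M'_k,A_k,a_k)$, and $Z_\Sigma=(Z_k)_{k\in[K]}$. Here:

- $M=(M_k)_k$ lies in $\Lambda$.
- $A_k\in\mathbb F_q^{L\times L}$ and $a_k\in G$. In every realization, the nonzero rows of all $A_k$ and $a_k$ lie in a common set of at most $K^2$ positions.
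- $(M'_k)_k$ is a uniform zero-sum tuple of vectors in $\mathbb F_q^\ell$, independent of everything else.

User $k$ computes $E_k=A_kW_k+a_k$ and sends
$$X_k=(Y_k,\ \mathbf HE_k+M'_k),\qquad Y_k=W_k+E_k+M_k.$$
The second components add up to $\mathbf H\sum_kE_k$, which determines $\sum_kE_k$. The server subtracts this vector from $\sum_kY_k$ to obtain $\Sigma$. Thus (2) holds, and it remains to choose the law of $(M,A,a)$.

We will use three facts about
$$\Lambda^\perp=\{(\tau+\delta_k)_k:\tau\in G,\ \delta_k\in D_k^\perp\}.$$
Call its cosets in $G^K$ *classes*. Each class $\kappa$ defines a character $\chi_\kappa$ of $\Lambda$.

**(F1)** Two members of a class differ on $P$ by a common vector $\tau$.

**(F2)** Consider a triple with $U\not\subseteq B$. Two members of a class that both vanish on $U\setminus B$ agree on $P$. Indeed, their $\tau$ lies in $\bigcap_{k\in U\setminus B}D_k^\perp$, which is zero by (8).

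**(F3)** If $\xi\in G^K$ is not constant on $U\setminus B$, then $\mathbb E[\chi_\xi(W)h(W_B)\mid W_{S\cup T},\Sigma]=0$ for every $h$. To see this, take $j,l\in U\setminus B$ with $\xi_j\ne\xi_l$, and replace $(W_j,W_l)$ by $(W_j+v,W_l-v)$. This preserves the conditional law and multiplies the integrand by $\chi_{\xi_j-\xi_l}(v)$.

### 5.2 Correction Functions

For $V\subseteq B'\subseteq B$ and $\tau\in G$, define two operators on functions of $W_{B'}$:
$$\Pi_Vf=\mathbb E[f\mid W_{B'\setminus V},\Sigma_V],\qquad \Pi_{V,\tau}f=\chi_\tau(\Sigma_V)\,\mathbb E\big[f\,\overline{\chi_\tau(\Sigma_V)}\mid W_{B'\setminus V}\big].$$
Both are orthogonal projections for the inner product $\mathbb E[f\overline{f'}]$. Each is a tensor product over the $L$ positions, with factors from a finite list that does not depend on $L$.

**Lemma 5.** *For every character $\chi_\xi$,*
$$\|\Pi_V\chi_\xi\|=\mathbb E[\chi_{\xi_V}(W_V)\mid\Sigma_V=0],\qquad\|\Pi_{V,\tau}\chi_\xi\|=\prod_{k\in V}\beta_k^{\mathrm{wt}(\xi_k-\tau)}.$$
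*Both numbers lie in $(0,1]$, so neither operator increases $\|\cdot\|$. Their sums over $\xi_V\in G^V$ are $g(V)^L$ and $\prod_{k\in V}(1+(q-1)\beta_k)^L$, respectively.*

*Proof.* The claims about $\Pi_{V,\tau}$ follow from (5). For $\Pi_V$ we may assume $L=1$ and $V\ne\emptyset$. Put $\pi=\prod_{k\in V}\beta_k$ and $\phi(\sigma)=\mathbb E[\chi_{\xi_V}(W_V)\mid\Sigma_V=\sigma]$, so that $\|\Pi_V\chi_\xi\|=\|\phi\|$.

The sum $\Sigma_V$ has law (1) with bias $\pi$. Computing $\mathbb E[\phi(\Sigma_V)\overline{\chi_\tau(\Sigma_V)}]$ in two ways gives
$$(1-\pi)\hat\phi(\tau)+\pi\phi(0)=\prod_{k\in V:\,\xi_k\ne\tau}\beta_k\ge\pi.$$
Summing over $\tau$ shows that $\phi(0)$ is real and positive. Also $\phi(0)\le1$, so every $\hat\phi(\tau)$ is nonnegative. Hence $\|\phi\|=\phi(0)$. The sum over $\xi_V$ is (4), by orthogonality of characters. ∎

One correction must serve many triples, and their projections need not commute. The next lemma shows that this costs only a polynomial factor.

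**Lemma 6.** *Let $\Pi^1,\dots,\Pi^m$ be operators of the above kinds, where $1\le m\le3^K$, and let $f$ be a character. There is a function $c$ such that $\Pi^uc=\Pi^uf$ for every $u$ and*
$$\|c\|\le(\gamma(L+1))^m\max_u\|\Pi^uf\|,$$
*where $\gamma$ does not depend on $L$.*

*Proof.* We induct on $m$, allowing $L=0$, in which case $c=1$. Write $f=\bigotimes_if_i$ and $\Pi^u=\bigotimes_i\Pi^u_i$. Let $\Pi^*_i$ be the orthogonal projection onto the intersection of the ranges of $\Pi^1_i,\dots,\Pi^m_i$. It is the limit of the powers of their average, so it does not increase $\|\cdot\|$. Since $\Pi^*_i=\Pi^*_i\Pi^u_i$,
$$\|\Pi^*_if_i\|\le\|\Pi^u_if_i\|\quad\text{for every }u.\tag{9}$$

The orthogonal complement of an intersection is the sum of the orthogonal complements. We can therefore write
$$f_i-\Pi^*_if_i=\sum_ue_{i,u},\qquad\Pi^u_ie_{i,u}=0,\qquad\|e_{i,u}\|\le\gamma_0\min_v\|\Pi^v_if_i\|.\tag{10}$$
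A constant $\gamma_0$ exists because there are finitely many cases at a single position and the minimum is positive by Lemma 5. Telescoping gives
$$f=\bigotimes_i\Pi^*_if_i+\sum_{i,u}\Big(\bigotimes_{l<i}\Pi^*_lf_l\Big)\otimes e_{i,u}\otimes\Big(\bigotimes_{l>i}f_l\Big).$$

In term $(i,u)$, replace the last factor by the function given by induction for the positions $l>i$ and the operators other than $\Pi^u$. If $m=1$, replace it by zero. Call the resulting sum $c$.

The operator $\Pi^u$ annihilates term $(i,u)$ both before and after the replacement. Every other operator gives the same value before and after. So $\Pi^vc=\Pi^vf$ for all $v$.

The norm is multiplicative over tensor factors. Apply (9) and (10) with the index that attains the maximum in the inductive bound. Each modified term then has norm at most $\gamma_0(\gamma L)^{m-1}\max_v\|\Pi^vf\|$. The first term has norm at most $\max_v\|\Pi^vf\|$. There are $mL$ modified terms, so $\gamma=\max(1,3^K\gamma_0)$ suffices. ∎

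For each class $\kappa$, choose a set $I_\kappa$ of at most $K^2$ positions such that
$$\xi_k|_{I_\kappa}=\xi_l|_{I_\kappa}\ \Longrightarrow\ \xi_k=\xi_l\qquad(\xi\in\kappa,\ k,l\in B).\tag{11}$$
By (F1), one position for each pair $k,l$ is enough. For $y=(y_k)_{k\in B}\in(\mathbb F_q^{I_\kappa})^B$, put $B_y=\{k\in B:y_k\ne0\}$.

**Lemma 7.** *There are functions $h_{\kappa,y}$ of $W_{B_y}$ with the following properties.*

*(a) If a triple and a member $\xi\in\kappa$ satisfy*
$$\xi_k|_{I_\kappa}=y_k\quad\text{for all }k\in U\cap B,\tag{12}$$
*then $\mathbb E[\chi_\xi(W)(1-h_{\kappa,y})\mid W_{S\cup T},\Sigma]=0$.*

*(b) $\sum_{\kappa,y}\|h_{\kappa,y}\|\le L^{O(1)}q^{RL}$.*

*Proof.* Fix $\kappa$, $y$ and $\xi^0\in\kappa$, and let $f=\prod_{k\in B_y}\chi_{\xi^0_k}(W_k)$. Call a triple *relevant* if some $\xi\in\kappa$ satisfies (12) and is constant on $U\setminus B$. To each relevant triple we attach the set $V=U\cap B_y$ and an operator $\Pi$.

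- If $U\subseteq B$, take $\Pi=\Pi_V$.
- If $U\not\subseteq B$, then $\kappa$ has a member that vanishes on $U\setminus B$. By (F1) and (F2), all such members equal $\xi^0_k-\tau$ at each $k\in P$, for one and the same $\tau$. Take $\Pi=\Pi_{V,\tau}$.

Let $c$ be given by Lemma 6 for these operators, with $c=0$ if no triple is relevant. Put $h=h_{\kappa,y}=\bar fc$.

*Proof of (a).* By (F3), we may assume that $\xi$ is constant on $U\setminus B$. The triple is then relevant, so $\Pi(f-c)=0$.

If $U\subseteq B$, then (F1) shows that $\chi_\xi(1-h)$ is $f-c$ times a function of $(W_{[K]\setminus V},\Sigma_V)$. Its mean given these variables is zero, and they determine $(W_{S\cup T},\Sigma)$.

If $U\not\subseteq B$, subtract a common vector from all $\xi_k$ so that $\xi$ vanishes on $U\setminus B$. This only multiplies the integrand by a character of $\Sigma$. Now $\chi_\xi(1-h)$ is $(f-c)\overline{\chi_\tau(\Sigma_V)}$ times a function of $W_{[K]\setminus V}$. It has mean zero given $W_{[K]\setminus V}$, and hence given $W_{S\cup T}$. It does not involve the uniform inputs $W_{U\setminus B}$, so further conditioning on $\Sigma$ has no effect.

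*Proof of (b).* By Lemma 6, $\|h\|$ is at most $L^{O(1)}$ times the sum of $\|\Pi f\|$ over the relevant triples. The numbers of triples, of sets $V$, and of values $y$ per class are bounded. We may therefore fix a triple and $V$, and sum $\|\Pi f\|$ over the classes in which they occur.

Put $J=(U\cap B)\setminus V$. By (11) and (12), every member of such a class is constant on $J$. We will select one member $\xi$ of each class. At most $\prod_{k\in S\cup T}|D_k|$ classes have the same selected $\xi_U$, because changing $\xi_k$ by an element of $D_k^\perp$ preserves the class. We claim that the sum of $\|\Pi f\|$ over the possible $\xi_U$ is at most $q^{d(U)L}$.

Suppose first that $U\subseteq B$. By Lemma 5, $\|\Pi f\|=\|\Pi_V\chi_\xi\|$ for every member $\xi$.

- If $J\ne\emptyset$, select $\xi$ with $\xi_J=0$. The sum is at most $g(V)^L\le g(U\setminus\{k\})^L$, for any $k\in J$.
- If $J=\emptyset$, fix $k\in U$ and select $\xi$ with $\xi_k=0$. Since $\Pi_U=\Pi_U\Pi_{U\setminus\{k\}}$, the sum is again at most $g(U\setminus\{k\})^L$.

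Suppose next that $U\not\subseteq B$. Select $\xi$ vanishing on $U\setminus B$, so that $\|\Pi f\|=\prod_{l\in V}\beta_l^{\mathrm{wt}(\xi_l)}$. Put $\rho_l=1+(q-1)\beta_l\in[1,q]$. For $k\in U\cap B$, (4) gives $g(U\setminus\{k\})=q\prod_{l\in U\setminus\{k\}}\rho_l$.

- If $J\ne\emptyset$, there are $q^L$ choices for the common value on $J$. The sum is at most $(q\prod_{l\in V}\rho_l)^L\le g(U\setminus\{k\})^L$, for any $k\in J$.
- If $J=\emptyset$, the sum is at most $\prod_{l\in V}\rho_l^L$. This is $1$ if $V=\emptyset$, and is at most $g(U\setminus\{k\})^L$ for any $k\in V$ otherwise.

The claim follows. Finally, $q^{d(U)L}\prod_{k\in S\cup T}|D_k|=O(q^{RL})$ by (6). ∎

### 5.3 Key Distribution and Key Rate

Let $C$ be spanned by $r$ independent uniform elements of $\Lambda$, and let $\mathcal K$ be the set of nonzero classes orthogonal to $C$. Each nonzero class belongs to $\mathcal K$ with probability $q^{-r}$. By Lemma 7(b), we can take $r=RL+O(\log L)$ and fix $C$ so that
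$$\varepsilon:=\sum_{\kappa\in\mathcal K}\sum_y\|h_{\kappa,y}\|\le L^{-2}.$$

Let $\nu_0$ be the law under which $M$ is uniform on $C$, $A=0$ and $a=0$.

For $\kappa\in\mathcal K$, each $y$ and each $k\in B_y$, choose $v_k\in G$ supported on $I_\kappa$ with $\langle y_k,v_k|_{I_\kappa}\rangle=1$. For $\eta\in G^{B_y}$, let $\nu_{\kappa,y,\eta}$ be the following law, in which all random choices are independent.

- $M$ is uniform on $\Lambda$.
- $A_k=v_k\eta_k^{\mathsf T}$ for $k\in B_y$, and $A_k=0$ otherwise.
- $a_k$ is uniform among the vectors supported on $I_\kappa$ for $k\in B$, and $a_k=0$ otherwise.

Put $\psi_{\kappa,y}=\chi_\kappa(M)\prod_{k\in B}\chi_{y_k}(a_k|_{I_\kappa})$. The dealer draws $(M,A,a)$ from
$$\mu=\frac1{1+\varepsilon}\Big(\nu_0+\sum_{\kappa\in\mathcal K}\sum_{y,\eta}\Big(|\hat h_{\kappa,y}(\eta)|-\operatorname{Re}\big[\hat h_{\kappa,y}(\eta)\overline{\psi_{\kappa,y}}\big]\Big)\nu_{\kappa,y,\eta}\Big).$$
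Every term is nonnegative. The total mass is $1$, because $\psi_{\kappa,y}$ has mean zero under $\nu_{\kappa,y,\eta}$.

The law $\mu$ is a mixture of $\nu_0$ and a second law of weight at most $\varepsilon$. The tuple $(M,A,a)$ has $K(L^2+2L)$ symbols. Therefore
$$H(Z_\Sigma)\le1+r+\varepsilon K(L^2+2L)+(K-1)\ell=RL+O(\log L).$$

### 5.4 Proof of Security

Fix a triple and let $\Omega=\big((Y_k)_{k\notin T},(M_k,A_k,a_k)_{k\in T}\big)$. Given $(W,M,A,a)$, the tuple consisting of $M'_T$ and the second message components outside $T$ is uniform subject to having sum $\mathbf H\sum_{k\notin T}E_k$. Moreover,
$$\sum_{k\notin T}E_k=\sum_{k\notin T}Y_k+\sum_{k\in T}M_k-\Sigma+\Sigma_T$$
is determined by $(\Omega,W_T,\Sigma)$. To prove (3), it thus suffices to show that the law of $\Omega$ given $(W_{S\cup T},\Sigma)$ depends only on $(W_T,\Sigma)$.

The functions of $\Omega$ are spanned by
$$\Theta=\mathbf 1[A_T=\alpha]\prod_{k\notin T}\chi_{\xi_k}(Y_k)\prod_{k\in T}\chi_{\xi_k}(M_k)\chi_{\zeta_k}(a_k),$$
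where $\alpha$, $\xi$ and $\zeta_T$ are arbitrary. Setting $\zeta_k=\xi_k$ for $k\notin T$, we have
$$\Theta=\chi_\xi(M)\,\chi_\zeta(a)\,\mathbf 1[A_T=\alpha]\prod_{k\notin T}\chi_{\xi_k}(W_k)\chi_{\zeta_k}(A_kW_k).$$

Call a complex measure $\nu$ on $(M,A,a)$ *good* if, for every $\Theta$, the quantity $\mathbb E[\int\Theta\,d\nu\mid W_{S\cup T},\Sigma]$ is a function of $(W_T,\Sigma)$. Good measures form a vector space closed under conjugation. So it suffices to show that each $\nu_{\kappa,y,\eta}$ is good, and that
$$\nu^*=\nu_0-\sum_{\kappa\in\mathcal K}\sum_{y,\eta}\hat h_{\kappa,y}(\eta)\,\overline{\psi_{\kappa,y}}\;\nu_{\kappa,y,\eta}$$
is good. We distinguish three cases according to the class of $\xi$.

**Case 1: $\xi\in\Lambda^\perp$.** Under $\nu_{\kappa,y,\eta}$, the integral vanishes unless $\zeta_k|_{I_\kappa}=0$ for all $k\in B$. In that event every $\chi_{\zeta_k}(A_kW_k)$ equals $1$. Under $\nu^*$, only $\nu_0$ contributes. In either case, the integral is a constant multiple of $\prod_{k\notin T}\chi_{\xi_k}(W_k)$.

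Write $\xi_k=\tau+\delta_k$ with $\delta_k\in D_k^\perp$. Since $\delta_P=0$, this product is $\chi_\tau(\Sigma-\Sigma_T)\chi_{\delta_U}(W_U)$. If $\delta$ is not constant on $U\setminus B$, its conditional mean is zero by (F3). Otherwise (8) and $B\subseteq P$ force $\delta_U=0$, and the product is a function of $(W_T,\Sigma)$.

**Case 2: the class of $\xi$ is nonzero and not in $\mathcal K$.** Averaging over $M$ makes every integral zero.

**Case 3: the class of $\xi$ is $\kappa\in\mathcal K$.** The integral under each $\nu_{\kappa',y,\eta}$ is zero. Under $\nu^*$, averaging over $M$ and $a$ leaves only $\nu_0$ and the terms with this $\kappa$ and with $y=(\zeta_k|_{I_\kappa})_{k\in B}$.

In those terms $\chi_{\zeta_k}(A_kW_k)=\chi_{\eta_k}(W_k)$, where we set $\eta_k=0$ outside $B_y$. Put $e=1-h_{\kappa,y}$, and write $A(\eta)$ for the matrices used by $\nu_{\kappa,y,\eta}$. Since $A(0)=0$,
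$$\int\Theta\,d\nu^*=\sum_{\eta:\,A_T(\eta)=\alpha}\hat e(\eta)\prod_{k\notin T}\chi_{\xi_k+\eta_k}(W_k).$$
The condition $A_T(\eta)=\alpha$ either has no solution or specifies exactly one value of $\eta_T$. In the latter case, denote the sum by $\Phi_{\eta_T}$. It is a function of $W_{S\cup U}$, and
$$\chi_\xi(W)\,e=\sum_{\eta_T}\chi_{\xi_T+\eta_T}(W_T)\,\Phi_{\eta_T}.$$
Condition (12) holds because $\zeta_U=\xi_U$. Lemma 7(a) therefore gives
$$\sum_{\eta_T}\chi_{\xi_T+\eta_T}(W_T)\,\mathbb E[\Phi_{\eta_T}\mid W_S,\Sigma_U]=0.$$
The vector $W_T$ has full support and is independent of $(W_S,\Sigma_U)$. By linear independence of characters, each conditional mean is zero, as required.

Thus $\mu$ is good, and the proof of Theorem 1 is complete. ∎

## 6 Proof of Theorem 2

(a) Fix the key. The $k$th term of $\sum_k(\varphi_k(X_k)-W_k)$ depends only on $W_k$, and the sum is zero for all inputs. Hence $\varphi_k(X_k)=W_k+M_k$, where $M$ is a function of $Z_\Sigma$.

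Take $k\in P$. The proof of Lemma 2(a) does not use $B\subseteq P$, so $X_{[K]\setminus\{k\}}$ is independent of $\Sigma$. Let $\xi\ne0$ with $\xi_k=0$. Computing $\mathbb E[\chi_\xi(W+M)\overline{\chi_\tau(\Sigma)}]$ directly, and then by this independence, gives
$$\mathbb E\chi_\xi(M)\prod_l\beta_l^{\mathrm{wt}(\xi_l-\tau)}=\mathbb E\chi_\xi(M)\prod_l\beta_l^{\mathrm{wt}(\xi_l)+\mathrm{wt}(\tau)}.$$
Choose $\tau=\xi_j\ne0$. By the triangle inequality, each factor on the left is at least the corresponding factor on the right, and the inequality is strict for $l=j$. Hence $\mathbb E\chi_\xi(M)=0$. It follows that $M_{[K]\setminus\{k\}}$ is uniform on $G^{K-1}$.

(b) For a fixed scheme, (3) is a finite list of identities $p(w_S,x,o)\,p(o)=p(w_S,o)\,p(x,o)$, where $o$ is a value of $(\Sigma,W_T,Z_T)$. These are polynomial equations in the common bias with rational coefficients. They hold at a transcendental number, so they hold identically. The same scheme is therefore correct and secure for every common bias $\beta'\in(0,1)$. Apply Lemma 3 with $S=\{1\}$ and $T=\emptyset$, and let $\beta'\to1$. The bound tends to $(K-1)L$. ∎

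## 7 Discussion

We have found the optimal key entropy of weakly secure summation for inputs of the form (1) when all biased users are protected. It is discontinuous at the uniform law, and in general only non-additive schemes attain it.

The closest work is [2], from which we take the model, the chain-rule arguments, and the use of partial keys for unprotected users. Its heterogeneous constraints have since been studied in hierarchical, decentralized and multi-server networks [3, 4, 5]. Other relaxations protect linear functions of the inputs [6] or allow bounded leakage [7]. These works assume uniform inputs. For fully secure three-party XOR with zero error and zero leakage, the randomness cost is the same for all input laws of full support [8], in contrast with Theorem 1. Individual secrecy for non-uniform data has been studied with a single encoder that sees all the data [9, 10]. Here the encoders are separate, and some of their keys are exposed.

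Several tools have earlier sources. Lemma 2(a) is the standard double Markov chain argument. The masked syndrome of Section 5.1 is the Körner–Marton code [12], in the secure form used in [8]. Removing Fourier biases by mixing in small correcting distributions follows Alon, Goldreich and Mansour [13]. Representing correlations by signed mixtures of local strategies appears in [14]. The additional steps here are the sparse input-dependent alterations, which escape Theorem 2(a), and Lemmas 6 and 7, which correct all triples at once at the rate of the converse.

Two cases remain open. For biased users that are not protected, the proof of Lemma 2(b) does not apply. For general laws on $\mathbb F_q$ with $q>2$, the positivity in Lemma 5 can fail, and the Fourier norm need not match the probability that appears in the converse.

## References

[1] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458.

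[2] Z. Li, Y. Zhao and H. Sun, "Weakly secure summation with colluding users," arXiv:2304.09771.

[3] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768.

[4] Z. Li, X. Zhang and G. Caire, "Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2512.16112.

[5] Z. Li, X. Zhang, J. He and G. Caire, "Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2604.26391.

[6] X. Yuan and H. Sun, "Vector linear secure aggregation," arXiv:2502.09817.

[7] R. A. Chou, J. Kliewer and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238.

[8] D. Data, B. K. Dey, M. Mishra and V. M. Prabhakaran, "How to securely compute the modulo-two sum of binary sources," arXiv:1405.2555. The zero-error bound restated there is due to D. Data, V. M. Prabhakaran and M. M. Prabhakaran, arXiv:1311.7584.

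[9] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711.

[10] S. Tarnopolsky, Z. Deng, V. Ramkumar, N. Raviv and A. Cohen, "Individual confidential computing of polynomials over non-uniform information," arXiv:2501.15645.

[11] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity: New Directions and Recent Results*, 1976.

[12] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[13] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, vol. 88, 2003.

[14] S. W. Al-Safi and A. J. Short, "Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities," *Phys. Rev. Lett.*, vol. 111, 2013.
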